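# On the length of strong descent trajectories for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzaga proved that a strong descent method with constant $\alpha$, applied to a convex function with growth of order $p$, has a trajectory of length at most $p/\alpha$ times an initial radius. We find the order of the best constant in this theorem. In $\mathbb R^n$, for small $\alpha$, it is the smaller of $\Theta(p/\alpha)$ and $(\Theta(1)/\alpha)^{2^{n-1}}$. For functions with a unique minimizer it follows a piecewise power law with $n$ pieces. With no growth condition, the worst ratio of the length to the initial distance from the minimizers is $\exp\big((\Theta(1)/\alpha)^{2^{n-2}}\big)$.

## 1 Introduction

Consider a proper, closed, convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, $n\ge2$, which attains its minimum $f^*$ on a nonempty set $X^*$. Its *slope* at $x$ is $F'(x)=\inf\{\|\gamma\|\mid\gamma\in\partial f(x)\}$. Fix $\alpha\in(0,1)$ and a point $x^0$ with $f(x^0)<+\infty$.

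**Definition 1.** *A finite or infinite sequence $x^{k+1}=x^k+d^k$ is a strong descent sequence if every step satisfies $0<F'(x^k)<\infty$ and*
$$f(x^{k+1})\le f(x^k)-\alpha F'(x^k)\|d^k\|.\tag{1}$$
*Its length is $\sum_k\|d^k\|$.*

**(H1) Growth condition.** For some $\beta>0$ and $p\ge1$, we have $f(x)\ge f^*+\beta\,d(x,X^*)^p$ whenever $f(x)\le f(x^0)$.

Under (H1) all iterates lie within the distance $\mathcal R=((f(x^0)-f^*)/\beta)^{1/p}$ of $X^*$. The main result of Gonzaga [9, Theorem 2] is that (H1) implies
$$\sum_k\|d^k\|\le\frac p\alpha\,\mathcal R.\tag{2}$$

We determine how long these trajectories can be. Define the following suprema over all functions on $\mathbb R^n$ and all strong descent sequences with constant $\alpha$ and $x^0\notin X^*$:

- $\Lambda(n,\alpha,p)$ is the supremum of length$/\mathcal R$ under (H1). It is the best constant in (2).
- $\Lambda_1(n,\alpha,p)$ is the same supremum for functions with a unique minimizer.
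- $\Gamma(n,\alpha)$ is the supremum of length$/d(x^0,X^*)$, with no growth or boundedness assumption.

Put $c=10^{-4}$, $C=3\cdot10^4$ and
$$\Psi=\min_{1\le m\le n}\big(p^{m-1}A_m^2\big)^{1/(m+1)},\qquad A_m=\alpha^{1-2^{n-m}}.$$
Note that $1\le\Psi\le p$. The symbols $c_n,C_n$ denote positive numbers that depend only on $n$ and may change between occurrences. We prove
$$\min\Big\{\frac{cp}\alpha,\Big(\frac c\alpha\Big)^{2^{n-1}}\Big\}\le\Lambda(n,\alpha,p)\le\min\Big\{\frac p\alpha,\Big(\frac C\alpha\Big)^{2^{n-1}}\Big\},\tag{3}$$
$$c_n\frac\Psi\alpha\le\Lambda_1(n,\alpha,p)\le C_n\frac\Psi\alpha,\tag{4}$$
$$\Big(\frac c\alpha\Big)^{2^{n-2}}\le\log\Gamma(n,\alpha)\le\Big(\frac C\alpha\Big)^{2^{n-2}}.\tag{5}$$
The upper bounds (Theorems 1–3) hold for all $\alpha\in(0,1)$, and the lower bounds (Theorem 4) for $\alpha\le c$.

In a fixed dimension, then, (2) has the right order until $p$ reaches about $\alpha^{1-2^{n-1}}$. Beyond that value the growth exponent no longer matters. With a unique minimizer the dependence on $p$ is always sublinear. In $\mathbb R^3$, for instance, $\Lambda_1$ has the order of
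$$\min\{p^{1/2}\alpha^{-1},\ p^{1/3}\alpha^{-5/3},\ \alpha^{-4}\}.$$

**Remark.** The numerical constants are not optimized, and we claim no sharpness for $\alpha$ near $1$. Convergence of the iterates without (H1) is a by-product of (5). Optimality of the limit needs a condition on the step sizes, which is given in Section 5.

**Previous results.** Absil, Mahony and Andrews [1] obtained convergence under (1) for analytic functions from the Łojasiewicz inequality, which (H1) implies [9]. Bolte, Daniilidis, Ley and Mazet [5] derived a Kurdyka–Łojasiewicz inequality from weaker growth conditions. They also constructed a convex function on the plane that satisfies no such inequality. Length bounds obtained in this way depend on the function.

The closest bounds that are uniform over all functions concern steepest descent. Manselli and Pucci [11] bounded the length of a steepest descent curve by a multiple of the mean width of its convex hull. Daniilidis, David, Durand-Cartagena and Lemenant [6] extended this to self-contracted curves. This approach covers gradient and proximal gradient methods [4, 10] and exact projections onto nested convex sets [3], with constants of the form $2^{O(n\log n)}$. Stepanov and Teplitskaya [13] proved finite length for bounded self-contracted curves in any finite-dimensional normed space.

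Strong descent sequences need not be self-contracted. Some relaxations of that property are understood. Aichholzer et al. [2] found tight length bounds for planar curves whose remainder always lies in a wedge of fixed angle. Daniilidis, Deville and Durand-Cartagena [7] proved finite length for bounded $\lambda$-curves with $\lambda<1/n$, and showed that a weaker cone condition allows infinite length in $\mathbb R^3$. Recently Richtárik and Qian [12] analyzed a descent method in general norms whose iterates can move away from $X^*$. Their finite length result assumes power growth.

We have found no counterpart in this literature to the exponents in (3)–(5). From [11] we take the idea of following the convex hull of the trajectory backwards in time. The new tool is Lemma 3, which removes one dimension at the cost of squaring $\alpha$. The construction in Section 3 shows that this cost cannot be avoided.

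## 2 Upper bounds for strong descent sequences

We first express (1) in terms of level sets.

**Lemma 1.** *If $0<F'(x)<\infty$, then $\|x-y\|\ge(f(x)-f(y))/F'(x)$ for all $y$. In particular, a strong descent sequence satisfies*
$$\|x^k-y\|\ge\alpha\|d^k\|\quad\text{whenever } f(y)\le f(x^{k+1}).\tag{6}$$

*Proof.* Apply the subgradient inequality at $x$ with the subgradient of least norm, and then use (1). □

### 2.1 Analysis of growing convex hulls

A *chain* in a Euclidean space consists of a compact convex set $K_0$, a point $y_0\in K_0$, and further points $y_1,\dots,y_N$. We write
$$K_k=\operatorname{conv}(K_{k-1}\cup\{y_k\}),\qquad h_k=d(y_k,K_{k-1}),\qquad R=\max_kd(y_k,K_0).$$
Let $L>0$ be any upper bound for its length $\sum_k\|y_k-y_{k-1}\|$. Let $H_k(u)=\max_{y\in K_k}\langle u,y\rangle$ and $\phi=H_N-H_0$. The functions $H_k$ increase with $k$, and $\max_{\|u\|=1}\phi(u)=R$.

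A *subchain* is obtained by deleting some of $y_1,\dots,y_N$ and recomputing the hulls and distances. Given a threshold $\tau\ge0$, the *gain* of the chain is
$$G=\max_{\text{subchains}}\ \sum_k(h_k-\tau).$$
We have $0\le G\le L$.

Orthogonal projection onto a subspace $V$ produces a chain whose support functions are the restrictions of the $H_k$ to $V$. Its length and its radius $R$ are no larger than before. Denote its gain, with the same $\tau$, by $G_V$. If $V$ is the line spanned by a unit vector $u$, the hulls are nested intervals, and so
$$G_V\le\phi(u)+\phi(-u)\le2R.\tag{7}$$
For any $V$ and any indices $0=k_0<k_1<\dots<k_r\le N$,
$$G_V\ge\sum_{i=1}^r\ \max_{u\in V,\ \|u\|\le1}\big(H_{k_i}(u)-H_{k_{i-1}}(u)-\tau\big)^+.\tag{8}$$
Indeed, a positive term in this sum equals $\langle u,y_l\rangle-H_{k_{i-1}}(u)-\tau$ for some admissible $u$ and some $l\in(k_{i-1},k_i]$. The subchain consisting of the projections of these points $y_l$ proves (8).

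**Lemma 2.** *A finite sequence of unit vectors can be split into three subsequences, in each of which consecutive vectors are at distance at most $\sqrt3$.*

*Proof.* Call two unit vectors *opposed* if their inner product is less than $-1/2$, that is, if their distance exceeds $\sqrt3$. Three unit vectors cannot be pairwise opposed, because their sum would have negative squared norm.

We color the vectors in order. Each of three colors stores the last vector it received, starting from dummy unit vectors $e,-e,e$. We keep two of the stored vectors opposed. Let $u,v$ be such a pair and let $w$ be the third stored vector.

If the next vector $\nu$ is not opposed to $w$, it takes the color of $w$. Otherwise it takes the color of one of $u,v$ to which it is not opposed, and $\nu,w$ become the opposed pair. □

Set $c_0=1400>432\pi$.

**Lemma 3.** *Consider a chain in dimension at least $2$, and let $V$ be a uniformly distributed hyperplane through the origin.*

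*(a) If $G>6R$, then $G^2\le c_0L\ \mathbb E\,G_V$.*

*(b) If $\tau=0$, $L\le D$, and $K_N$ lies in the ball of radius $D$ about the origin, then $G^2\le c_0D\ \mathbb E\,G_V$.*

*Proof.* Write $[\psi]_\sigma$ for the mean of a function $\psi$ over a segment $\sigma$, or for its value if $\sigma$ is a point.

Suppose that $\sigma$ has length $|\sigma|>0$ and lies in the unit ball, on a line at distance $\delta\ge1/3$ from the origin. The hyperplane $V$ cuts the plane spanned by $\sigma$ in a uniformly distributed line through the origin. This line meets $\sigma$ at $u$ with density $\delta/(\pi\|u\|^2)\ge1/(3\pi)$ with respect to arc length. Hence, for continuous $\psi$,
$$\mathbb E\max_{u\in V,\ \|u\|\le1}\psi(u)^+\ge\frac{|\sigma|}{3\pi}[\psi]_\sigma.\tag{9}$$

(a) Replace the chain by a subchain that attains $G$ with the fewest points. This preserves $G$ and does not increase the length, $R$ or $G_V$. Now every $h_k>\tau$, because deleting a point does not decrease the other distances.

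Let $\nu_k$ be the unit vector pointing to $y_k$ from its projection onto $K_{k-1}$. Then
$$H_k(\nu_k)=\langle\nu_k,y_k\rangle=H_{k-1}(\nu_k)+h_k.\tag{10}$$
By Lemma 2 there is a set of indices $J$ such that $\sum_{k\in J}(h_k-\tau)\ge G/3$, and $\|\nu_j-\nu_k\|\le\sqrt3$ for consecutive elements $j<k$ of $J$. Put $\epsilon=G/(24L)\le1/24$.

*Step 1: segments that follow the normals.* For $k\in J$ we define a segment $\sigma_k$ with midpoint $\mu_k$. For the first index let $\sigma_k=\{\nu_k\}$. For consecutive $j<k$ in $J$, put $\rho=\|\mu_j-\nu_k\|$.

- If $\rho\le2\epsilon$, let $\sigma_k=\sigma_j$.
- If $\rho>2\epsilon$, let $\sigma_k$ be the subsegment of $[\nu_k,\mu_j]$ of length $2\epsilon$ that starts at $\nu_k$.

By induction, $\sigma_k$ lies in the unit ball, $\|\mu_k\|\ge1-\epsilon$, and $\|\mu_k-\nu_k\|\le2\epsilon$.

When a new segment is created we have $2\epsilon<\rho\le\sqrt3+2\epsilon$. Its direction $e=(\nu_k-\mu_j)/\rho$ satisfies
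$$0\le\langle e,\nu_k\rangle=\frac{1-\|\mu_j\|^2+\rho^2}{2\rho}\le\frac\epsilon\rho+\frac\rho2<0.94.$$
For the last inequality it suffices, by convexity in $\rho$, to check the two ends of the interval. Since $1-0.94^2>1/9$, inequality (9) applies to every $\sigma_k$ that is not a point.

*Step 2: the gain along the segments.* The function $g_k(u)=H_k(u)-\langle u,y_k\rangle$ is convex and nonnegative. Let $j<k$ be consecutive in $J$. We claim that
$$[g_j]_{\sigma_k}\le[g_j]_{\sigma_j}+g_j(\nu_k)\le[g_j]_{\sigma_j}+\langle\nu_k,y_k-y_j\rangle-h_k.$$
The first inequality is clear if $\sigma_k=\sigma_j$. Otherwise it follows from $\sigma_k\subset[\nu_k,\mu_j]$ and Jensen's inequality $g_j(\mu_j)\le[g_j]_{\sigma_j}$. The second follows from (10) and $H_j\le H_{k-1}$.

With $\phi_k=H_k-H_j$ we obtain
$$\begin{aligned}[\phi_k]_{\sigma_k}&=[g_k]_{\sigma_k}-[g_j]_{\sigma_k}+\langle\mu_k,y_k-y_j\rangle\\&\ge[g_k]_{\sigma_k}-[g_j]_{\sigma_j}+h_k-2\epsilon\|y_k-y_j\|.\end{aligned}$$
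For the first index of $J$ put $\phi_k=H_k-H_0$. There (10) gives $[\phi_k]_{\sigma_k}\ge h_k$ and $[g_k]_{\sigma_k}=0$. Summing over $J$, the terms in $g$ telescope, and
$$\sum_{k\in J}\big([\phi_k]_{\sigma_k}-\tau\big)\ge\frac G3-2\epsilon L=\frac G4.$$

*Step 3: projection.* The indices for which $\sigma_k$ is a point form an initial part of $J$, and they all use the same unit vector. Their terms $[\phi_k]_{\sigma_k}$ telescope to at most $R<G/6$. The remaining indices therefore contribute at least $G/12$. By (8) and (9),
$$\mathbb E\,G_V\ge\frac{2\epsilon}{3\pi}\cdot\frac G{12}=\frac{G^2}{432\pi L}.$$

(b) By (a), we may assume $0<G\le6R$. The function $\phi$ is $2D$-Lipschitz and equals $R$ at some unit vector. Let $\sigma$ be a chord of the unit sphere that starts at this vector and has length $R/(2D)\le1$. Its line is at distance at least $\sqrt3/2$ from the origin, and $[\phi]_\sigma\ge R/2$. By (8) and (9),
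$$\mathbb E\,G_V\ge\frac{R^2}{12\pi D}\ge\frac{G^2}{432\pi D}.\qquad\square$$

**Lemma 4.** *Consider a chain in $\mathbb R^n$, and let $1\le m\le n$ and $M\ge6R$. If $G_V\le M$ for all subspaces $V$ of dimension $m$, then*
$$\Big(\frac G{c_0L}\Big)^{2^{n-m}}\le\frac M{c_0L}.$$

*Proof.* We use induction on $n\ge m$. If $G\le M$, which includes the case $n=m$, the claim follows from $G\le L$. Otherwise Lemma 3(a) gives a hyperplane $V$ with $(G/(c_0L))^2\le G_V/(c_0L)$. Apply the induction hypothesis to the projection onto $V$. □

### 2.2 Analysis under the growth condition

**Theorem 1.** *Every strong descent sequence satisfies*
$$\sum_k\|d^k\|\le\Big(\frac{c_0}\alpha\Big)^{2^{n-1}}\sup_kd(x^k,X^*).$$
*Under (H1) the supremum is at most $\mathcal R$. Together with (2), this gives the upper bound in (3).*

*Proof.* Take a finite part $x^0,\dots,x^N$ of length $L>0$. Put $y_k=x^{N-k}$ and $\tau=0$. Let $K_0$ be the convex hull of $x^N$ and the projections of $x^0,\dots,x^N$ onto $X^*$. Then $R\le\sup_kd(x^k,X^*)$.

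Since $f\le f(y_{k-1})$ on $K_{k-1}$, property (6) gives $G\ge\alpha L$. By (7), Lemma 4 applies with $m=1$ and $M=6R$. It yields $(\alpha/c_0)^{2^{n-1}}\le R/L$. □

The next proof combines Lemma 4 with two known devices. The choice of points of least slope is a discrete form of the talweg of [5]. The counting of caps on a parallel body is familiar from polytope approximation, as in Dudley [8].

**Theorem 2.** *If (H1) holds and $X^*$ is a single point, every strong descent sequence has length at most $C_n\Psi\mathcal R/\alpha$.*

*Proof.* It suffices to treat finite sequences. After translating and scaling, $X^*=\{0\}$, $f^*=0$, $f(x^0)=1$ and $\mathcal R=1$. Let $\ell$ be the total length of the steps taken from points with $f(x^k)>2^{-p}$.

It is enough to show that $\ell\le C_n\Psi/\alpha$. Indeed, at the first iterate with $f\le2^{-p}$ the radius $\mathcal R$ has at least halved, so we can restart there and sum a geometric series. We may assume $\ell\ge1$.

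Divide these steps into blocks, where block $i\ge0$ is defined by $2^{-i-1}<f(x^k)\le2^{-i}$. At most $2p$ blocks are nonempty. Let $\ell_i$ be the total length of a nonempty block, and let $\gamma_i=F'(x^{k_i})$ be its least slope. Summing (1) over the block gives $\alpha\gamma_i\ell_i\le2^{-i}$. By Lemma 1,
$$d\big(x^{k_i},\{f\le2^{-i-2}\}\big)\ge2^{-i-2}/\gamma_i\ge\alpha\ell_i/4.$$

Choose a parity of $i$ that carries at least half of $\ell$. Form a chain from $K_0=\{0\}$ and the points $x^{k_i}$ of that parity, in order of decreasing $i$. It lies in the unit ball, has $N\le2p$, and has length at most $1+\ell\le2\ell$. Moreover $\sum h_k\ge\alpha\ell/8$.

Put $\tau=\alpha\ell/(32p)$. Then $G\ge\alpha\ell/16$. Since $h_k\le1$, we also have $\tau\le1/2$.

Now take any subchain of the projection onto a subspace $V$ of dimension $m$, and let $B$ be the unit ball of $V$. When a point $y$ at distance $h\le1$ is added to a hull $K$, the set $K+B$ gains a cap of height $h$ of the ball $y+B$. This cap has volume at least $c_nh^{(m+1)/2}$.

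All these sets lie in $2B$, so $\sum h^{(m+1)/2}\le C_n$ along the subchain. Keeping only the terms with $h>\tau$, we get $G_V\le C_n\tau^{-(m-1)/2}$. We may take $C_n\ge6$, and Lemma 4 with $L=2\ell$ gives
$$\alpha^{2^{n-m}}\ell\le C_n\Big(\frac p{\alpha\ell}\Big)^{(m-1)/2}.$$
Equivalently, $(\alpha\ell)^{m+1}\le C_np^{m-1}A_m^2$. Since $m$ is arbitrary, $\alpha\ell\le C_n\Psi$. □

### 2.3 Analysis without a growth condition

We must now bound how far the iterates can move from $X^*$. We stop the projections at dimension two and use the following planar estimate.

**Lemma 5.** *Let $Y_1,\dots,Y_T$ be nonempty finite subsets of the unit disc. Let $B_i=\operatorname{conv}\big(\{0\}\cup\bigcup_{j>i}4Y_j\big)$, with support function $H_{B_i}$, and put*
$$w_i=\frac1\pi\int_{\|u\|=1}\max_{y\in Y_i}\big(\langle u,y\rangle-H_{B_i}(u)\big)^+du.$$
*Then $\sum_i\sqrt{w_i}\le50$.*

*Proof.* Divide the punctured disc into cells $Q$, each the part of an annulus $r/2<\|y\|\le r$ that lies in one quadrant, with $r=1,\frac12,\frac14,\dots$. Define $w_{i,Q}$ as $w_i$ with $Y_i\cap Q$ in place of $Y_i$, and as zero if this set is empty. The origin contributes nothing, so $\sqrt{w_i}\le\sum_Q\sqrt{w_{i,Q}}$.

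Fix $Q$. Since $H_{B_i}\ge0$, replacing a point of $Y_i\cap Q$ by $rz$, where $z$ is its unit direction, cannot decrease the integrand. For the largest $i$ with $Y_i\cap Q\ne\emptyset$ we use $w_{i,Q}\le2r$.

Let $I_i$ be the shortest arc containing the directions of the points of $\bigcup_{j\ge i}Y_j\cap Q$. For smaller $i$ put $\delta_i=|I_i|-|I_{i+1}|$, so that $\sum\delta_i\le\pi/2$. The set $B_i$ contains the origin and the points $2rz'$, where $z'$ is either endpoint of $I_{i+1}$. As $|I_{i+1}|\le\pi/2$, it contains $rz$ for all $z\in I_{i+1}$.

Any other $z\in I_i$ is within $\delta_i$ of one of these endpoints $z'$, and then
$$r\langle u,z\rangle-H_{B_i}(u)\le r\big(\delta_i+\langle u,z'\rangle-2\langle u,z'\rangle^+\big)=r\big(\delta_i-|\langle u,z'\rangle|\big).$$
Because $\sin t\ge2t/\pi$ on $[0,\pi/2]$, the positive part of the right side has integral at most $\pi r\delta_i^2$. There are two endpoints, so $w_{i,Q}\le2r\delta_i^2$.

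Thus $\sum_i\sqrt{w_{i,Q}}\le\sqrt{2r}\,(1+\pi/2)$. The sum over all cells is at most $4\sqrt2(1+\pi/2)/(1-2^{-1/2})<50$. □

**Theorem 3.** *Every strong descent sequence satisfies*
$$\sum_k\|d^k\|\le\exp\Big(\big(C/\alpha\big)^{2^{n-2}}\Big)\,d(x^0,X^*).$$

*Proof.* It suffices to treat a finite sequence with $x^0\notin X^*$. Place the origin at the point of $X^*$ nearest to $x^0$.

*Step 1: one piece for each scale.* Put $b_0=0$. For $i\ge1$ let $r_i=4\|x^{b_{i-1}}\|$, and let $b_i$ be the first index with $\|x^{b_i}\|>r_i$. Let $T\ge0$ be the last $i$ for which $b_i$ exists. Then $b_i>b_{i-1}$ and $r_{i+1}>4r_i$ for $1\le i\le T$, and all iterates have norm at most $r_{T+1}$.

For $1\le i\le T$, let $a_i<b_i$ be the largest index for which
$$\ell_i=\frac1{r_i}\sum_{k=a_i}^{b_i-1}\|d^k\|\ge\frac12.$$
It exists and satisfies $a_i\ge b_{i-1}$, because $\|x^{b_i}-x^{b_{i-1}}\|>3r_i/4$. From $\|x^{b_i}\|\le r_i(1+\ell_i)$ we get
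$$\log(r_{i+1}/r_i)\le\log4+\ell_i\le4\ell_i.\tag{11}$$

The set $Y_i=\{x^k/r_i\mid a_i\le k<b_i\}$ lies in the unit ball. Define the $i$-th chain by
$$y_0=\frac{x^{b_i}}{\|x^{b_i}\|},\qquad K_0=\operatorname{conv}\Big(\{0,y_0\}\cup\bigcup_{j>i}4Y_j\Big),\qquad y_l=\frac{x^{b_i-l}}{r_i}\quad(1\le l\le b_i-a_i).$$
Its first and last steps have length at most $2$ each, and the others total less than $1/2$. So Lemma 3(b) applies with $D=5$ to this chain and to its projections.

For $j>i$ we have $4r_i\le r_j$ and $a_j\ge b_i$. Since the origin is a minimizer, convexity gives $f\le f(x^{b_i})$ on $r_iK_0$. By (6), the gain of the chain for $\tau=0$ satisfies $G_i\ge\alpha\ell_i$.

*Step 2: projection onto a plane.* Put $c_1=5c_0$, $\theta=2^{n-2}$ and $A=(2c_1/\alpha)^\theta$. Let $W$ be a random plane obtained by passing $n-2$ times to a uniformly distributed hyperplane. Lemma 3(b) and Jensen's inequality, applied at each stage, give
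$$\mathbb E\,G_{i,W}\ge c_1(\alpha\ell_i/c_1)^\theta\ge2c_1\ell_i/A.$$
The last inequality uses $2\ell_i\ge1$.

For a fixed $W$, let $w_i$ be the numbers of Lemma 5 for the projections of the sets $Y_i$ onto $W$. Lemma 3(b) in $W$, together with (7), gives $G_{i,W}^2\le c_1w_i$. Hence
$$\sum_iG_{i,W}\le50\sqrt{c_1}\le0.6\,c_1.$$
Taking expectations, $\sum_i\ell_i\le0.3A$.

By (11), all iterates have norm at most $4e^{1.2A}\|x^0\|$. Theorem 1 now bounds the length by $4A^2e^{1.2A}\|x^0\|$. This is at most $e^{2A}\|x^0\|$, because $A\ge14000$. Finally, $2A\le(C/\alpha)^\theta$. □

## 3 Long strong descent sequences

In this section $\alpha\le c$ and $b=\lfloor1/(5000\alpha)\rfloor$. Thus $b\ge2$, $b\ge c/\alpha$ and $\alpha b\le1/5000$.

The examples oscillate in each coordinate but the last, with rapidly increasing periods. Fix integers $r\ge0$ and $q\ge2$, and define
$$q_i=\min\{q,\,2b^{2^{i-1}}\},\qquad P_0=1,\qquad P_i=q_iP_{i-1}\quad(1\le i\le r),\qquad P=P_r.$$
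As long as $2b^{2^{i-1}}\le q$, we have $P_i=2^ib^{2^i-1}$. After $q_i$ reaches $q$, the ratio $q_i/P_{i-1}$ at least halves at each step. Consequently
$$q_i/P_{i-1}\le4b\,2^{-i}\qquad(1\le i\le r).\tag{12}$$

Let $T_i(t)=d(t,P_i\mathbb Z)$. For $2\le i\le r$, let $U_i$ be the odd $P_i$-periodic function that equals $\min\{t,\ P_i/2-t,\ P_{i-2}/8\}$ on $[0,P_i/2]$. Put $U_{r+1}=0$. Define $z:\mathbb R\to\mathbb R^r$ by
$$z_i(t)=\frac8{P_{i-1}}\big(T_i(t)+U_{i+1}(t)\big).$$
The correction $U_{i+1}$ records whether the next wave is rising or falling. We have $|z_i|\le5q_i$, and $z_i$ is Lipschitz with constant $16/P_{i-1}$.

**Lemma 6.** *If $s,t\in\mathbb Z+\frac14$ and $\|z(s)-z(t)\|<1$, then $s-t\in P\mathbb Z$.*

*Proof.* We have $s-t\in P_0\mathbb Z$. Assume $s-t\in P_{i-1}\mathbb Z$ for some $1\le i\le r$, and let $s',t'\in[-P_i/2,P_i/2]$ represent $s,t$ modulo $P_i$. Coordinate $i$ and the bound $|U_{i+1}|\le P_{i-1}/8$ give
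$$\big||s'|-|t'|\big|<3P_{i-1}/8.$$
If $s'$ and $t'$ have the same sign, it follows that $s'=t'$.

If they have opposite signs, then $|s'+t'|<3P_{i-1}/8$. This is impossible for $i=1$, since $s'+t'\in\mathbb Z+\frac12$. For $i\ge2$ we have $T_{i-1}(s)=T_{i-1}(t)$, so coordinate $i-1$ gives $|U_i(s')-U_i(t')|<P_{i-2}/8$.

These two values of $U_i$ have opposite signs. Hence $|U_i(s')|<P_{i-2}/8$, which means that $d(2s',P_i\mathbb Z)<P_{i-2}/4$. So $s'-t'=2s'-(s'+t')$ is at distance less than $P_{i-1}$ from $P_i\mathbb Z$. Being a multiple of $P_{i-1}$, it lies in $P_i\mathbb Z$. □

**Lemma 7.** *Let $e$ be the last coordinate vector of $\mathbb R^{r+1}$. There are points $y^k$ and vectors $\nu^k$ in $\mathbb R^{r+1}$, $k\ge0$, such that:*

*(i) $\|\nu^k\|\le\sqrt2$ and $\langle\nu^k,e\rangle=1$;*

*(ii) $\|y^{k+1}-y^k\|\le1000b$ and $\|y^k+(k/P)e\|\le C_rq^2$, where $C_r$ depends only on $r$;*

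*(iii) $\langle\nu^k,y^k-y^j\rangle\ge(j-k)/P$ for all $j,k$, and $\langle\nu^k,y^k-y^j\rangle\ge1$ for $j>k$.*

*Proof.* Put $z^k=z(k+\frac14)$, $s_i=10q_i2^{i/2}$, and
$$y^k=\big(s_1z^k_1,\dots,s_rz^k_r,\ -\|z^k\|^2-k/P\big),\qquad\nu^k=\big(2z_1^k/s_1,\dots,2z_r^k/s_r,\ 1\big).$$
The bound $|z_i|\le5q_i$ gives (i) and the second part of (ii).

By (12), in one step coordinate $i\le r$ of $y^k$ changes by at most $640b\,2^{-i/2}$. The last coordinate changes by at most $1+\sum_i160q_i/P_{i-1}\le1+640b$. This proves the first part of (ii).

Finally,
$$\langle\nu^k,y^k-y^j\rangle=\|z^k-z^j\|^2+(j-k)/P.$$
The first term is at least $1$ when $0<j-k<P$, by Lemma 6. The second is at least $1$ when $j-k\ge P$. □

The next lemma turns these points into a strong descent sequence. Write $\psi_k(x)=1+\langle\nu^k,x-y^k\rangle$.

**Lemma 8.** *Let $r=n-1$ and let $N$ be an integer with $1\le N\le p$. Let $Z$ be a closed convex set with*
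$$y^N\in Z\subset Z_0=\{x\mid\psi_k(x)\le0\text{ for }0\le k<N\},$$
*and let $\rho\ge\frac14+\max_{j\le N}d(y^j,Z)$. There are a convex function with $X^*=Z$ and a strong descent sequence of length at least $N/(8\alpha)$ for which (H1) holds with exponent $p$ and $\mathcal R=4\rho$.*

*Proof.* Define
$$f(x)=\max\Big\{\Big(\frac{d(x,Z)}{4\rho}\Big)^p,\ \max_{0\le k<N}4^{-k}\psi_k(x)\Big\}.$$
Then $f^*=0$, $X^*=Z$, and (H1) holds with $\beta=(4\rho)^{-p}$.

Let $j<N$, and consider the segment from $y^j$ to $y^j-e/4$. By Lemma 7, the following hold on it:

- the term with index $j$ is at least $\frac34\,4^{-j}$;
- the terms with $k<j$ are nonpositive;
- the terms with $k>j$ are at most $4^{-k}(1+k-j)\le\frac12\,4^{-j}$;
- the distance term is at most $4^{-p}\le4^{-j-1}$.

So $f=4^{-j}\psi_j$ near the segment, with positive slope at most $\sqrt2\,4^{-j}$. In particular $f(y^0)=1$, and $\mathcal R=4\rho$ for $x^0=y^0$.

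Choose a unit vector $v\perp\nu^j$ and a large even integer $M$. Go from $y^j$ to $y^j-e/4$ in the $M$ steps
$$-\frac e{4M}\pm\frac v{8\alpha M},$$
with alternating signs. For large $M$ they stay in the region where $f=4^{-j}\psi_j$. Each decreases $f$ by $4^{-j}/(4M)$, and so satisfies (1), because $\sqrt2(\alpha+\frac12)\le1$. By the triangle inequality, two consecutive steps have total length at least $1/(4\alpha M)$. The $M$ steps therefore have length at least $1/(8\alpha)$.

Then go from $y^j-e/4$ to $y^{j+1}$ in one step. It decreases $f$ by at least $\frac12\,4^{-j}$. It satisfies (1), because $\sqrt2\,\alpha(1000b+\frac14)\le\frac12$. Doing this for $j=0,\dots,N-1$ gives the sequence. □

**Theorem 4.** *The lower bounds in (3), (4) and (5) hold for all $n\ge2$, $p\ge1$ and $\alpha\le c$.*

*Proof. The bound in (3).* Take $r=n-1$ and $q$ so large that $P=2^{n-1}b^{2^{n-1}-1}$. Apply Lemma 8 with $N=\min\{\lfloor p\rfloor,P\}$ and $Z=Z_0$, which contains $y^N$ by Lemma 7(iii).

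For $j\le N$ and $k<N$ we have $\psi_k(y^j)\le1+N/P\le2$, so $y^j-2e\in Z$. We may thus take $\rho=3$, which gives $\Lambda\ge N/(96\alpha)$. It remains to note that
$$\frac{\lfloor p\rfloor}{96\alpha}\ge\frac{cp}\alpha,\qquad\frac P{96\alpha}\ge bP\ge\Big(\frac c\alpha\Big)^{2^{n-1}}.$$

*The bound in (4).* Take $r=n-1$, $q=\lceil\sqrt{p/\Psi}\,\rceil+1$, $N=\lfloor p\rfloor$ and $Z=\{y^N\}$. By Lemma 7(ii) we may take $\rho=C_nq^2+p/P$. Lemma 8 gives
$$\Lambda_1\ge\frac{c_n}\alpha\min\{p/q^2,\ P\}.$$
Since $\Psi\le p$, we have $p/q^2\ge\Psi/9$. Let $m-1$ be the number of indices $i$ with $q_i=q$. Then
$$P=2^{n-m}b^{2^{n-m}-1}q^{m-1}\ge c_nA_m(p/\Psi)^{(m-1)/2}\ge c_n\Psi,$$
where the last inequality is the definition of $\Psi$.

*The bound in (5).* Use Lemma 7 with $r=n-2$ and $q$ so large that $bP\ge b^{2^{n-2}}$. Choose $N$ so large that $D=2N/P$ satisfies $D\ge4b$ and $\|y^k\|\le D$ for $k\le N$.

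Put $t_k=(1+4b/D)^k$ and $x^k=t_k(y^k,D)\in\mathbb R^n$. For $k<N$ we have $\|d^k\|\le1006\,b\,t_k$. Define the linear functions
$$\chi_k(y,s)=\langle\nu^k,y\rangle-\frac sD\big(\langle\nu^k,y^k\rangle-1\big),\qquad0\le k<N.$$
They satisfy $\chi_k(x^k)=t_k$, and $\chi_k(x^j)\le0$ for $j>k$. The number $\langle\nu^k,y^k\rangle-1$ lies between $\langle\nu^k,y^{k+1}\rangle$ and $\langle\nu^k,y^k\rangle$. Its absolute value is therefore at most $\sqrt2D$, and $\|\nabla\chi_k\|\le2$.

Let $f=\max\{0,\max_{k<N}M^{-k}\chi_k\}$. For large $M\ge4$ and each $k<N$, we have $f=M^{-k}\chi_k$ near $x^k$, and $f(x^{k+1})\le f(x^k)/2$. So (1) holds, because $2012\,\alpha b\le\frac12$.

The origin is a minimizer, hence $0<d(x^0,X^*)\le\sqrt2D$. The last coordinate shows that the length is at least $(t_N-1)D$. Since $1+\delta\ge2^\delta$ on $[0,1]$, we have $t_N\ge4^{bP}$. As $bP\ge2$,
$$\Gamma\ge\frac{4^{bP}-1}{\sqrt2}\ge e^{bP}\ge\exp\Big((c/\alpha)^{2^{n-2}}\Big).\qquad\square$$

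## 4 Constrained convex problems

Now let $f$ be minimized over a closed convex set $\Omega$, with a nonempty solution set $X^*$. The proofs of Theorems 1 and 3 use only convexity of the level sets, monotonicity of $f(x^k)$, and (6). Their length bounds therefore hold for every feasible sequence with nonincreasing values that satisfies (6) for all $y\in\Omega$.

Property (6) should be used in place of the constrained descent test in [9, Section 3]. That test asks for a decrease of at least $\alpha$ times the best first order decrease among feasible steps no longer than $d^k$, and it does not imply convergence. For example, take $f(x)=x_2$ on $\Omega=\{x\in\mathbb R^2\mid x_2\ge0\}$, where (H1) holds with $p=1$. The divergent sequence $x^k=(k,2^{-k})$ passes the test with $\alpha=1/2$.

## 5 Examples

In the methods below $f$ is differentiable. The matrix $A$ is symmetric positive definite with condition number at most $\kappa$, and may change arbitrarily between iterations. Multiplying $\langle Ad,d\rangle\ge\lambda_{\min}\|d\|^2$ by $\langle Ad,d\rangle\ge\|Ad\|^2/\lambda_{\max}$ gives
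$$\langle Ad,d\rangle\ge\kappa^{-1/2}\|Ad\|\,\|d\|.\tag{13}$$

• **Variable metric methods with a line search.** Take a step along $-A^{-1}\nabla f(x)$ that passes the Armijo test with parameter $s\in(0,1)$. By (13) it satisfies (1) with $\alpha=s/\sqrt\kappa$, so Theorems 1–3 apply.

• **Scaled gradient projection.** Let $g=\nabla f(x)$, and let $d$ minimize $\langle g,d\rangle+\frac12\langle Ad,d\rangle$ subject to $x^+=x+d\in\Omega$. Accept the step if
$$f(x^+)\le f(x)+\langle g,d\rangle+(1-s)\langle Ad,d\rangle.$$
The optimality condition is $\langle g+Ad,y-x^+\rangle\ge0$ for all $y\in\Omega$. Taking $y=x$ shows that $f(x^+)\le f(x)$.

If $y\in\Omega$ and $f(y)\le f(x^+)$, convexity gives $\langle g,y-x^+\rangle\le(1-s)\langle Ad,d\rangle$. Combining this with the optimality condition, $\langle Ad,y-x\rangle\ge s\langle Ad,d\rangle$. By (13), property (6) holds on $\Omega$ with $\alpha=s/\sqrt\kappa$, and Section 4 applies.

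**Optimality of the limit.** For an infinite strong descent sequence put $\lambda_k=\|d^k\|/F'(x^k)$, as in [9], and suppose that $\sum_k\lambda_k=\infty$. By Theorem 3 the iterates converge and $\sum_k\lambda_kF'(x^k)<\infty$, so $\liminf_kF'(x^k)=0$. Lemma 1 gives $f(x^k)-f^*\le F'(x^k)\,d(x^k,X^*)$, and hence $f(x^k)$ decreases to $f^*$. Since $f$ is closed, the limit is a minimizer.
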